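Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Error Bounds for k-Partite Ontology Ranking along the Whole Regularization Path

Similarity between ontology concepts can be computed from a score learned by k-partite ranking in a reproducing kernel Hilbert space. Gao and Xu bounded the error of the regularized algorithm with a remainder of order $1/(\lambda\sqrt M)$, where $M$ is the sample size and the regularization parameter $\lambda$ is fixed in advance. We prove a bound that holds for all $\lambda>0$ simultaneously and requires no boundedness of the loss. Its remainder has the optimal order for every number of classes, all class sizes and weights, and every confidence level of at least $7/8$. At high confidence its leading constant is optimal too. Both optimality statements hold against all algorithms, even those designed for a single $\lambda$. We also show that, at high confidence, not knowing the norm of the target costs exactly a factor of two, and that uniformity in $\lambda$ fails without convexity.

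## 1. Introduction and Motivations

An ontology records the concepts of a domain as the vertices of a graph, and a retrieval system has to decide which concepts are close to each other. One way to do so is to learn a score $f:V\to\mathbb R$ and to call two concepts similar when their scores are near. If the graph is a tree, the branches at its root split the concepts into $k$ classes. Once these classes are rated, learning $f$ becomes a k-partite ranking problem [1, 2].

*Example 1.* In a medical ontology, one branch may have thousands of annotated concepts and another only a few. A user will also try many regularization parameters and choose one after seeing the data. An error bound should therefore show how each branch size matters, and it should remain valid after such a choice.

Gao and Xu [1, Theorem 5] analyzed kernel-based k-partite ranking by the stability method of [3, 4]. For a convex, $\sigma$-admissible loss bounded by $B$, and a kernel bounded by $\kappa^2$, their bound compares the error of the output with $er(f)+\lambda\|f\|_K^2$. At confidence $1-\delta$, its remainder has order

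$$\Big(\frac{\sigma^2\kappa^2}{\lambda}+B\Big)\sqrt{\frac{\ln(2/\delta)}{M}}. \tag{1}$$

Better bounds are known for a fixed $\lambda$. For losses of one observation, the order $\ln(1/\delta)/(\lambda M)$ was proved for linear predictors in [5]. It was obtained for general strongly convex Lipschitz losses up to a factor $\ln M$ in [6], and Nguyen-Cung and Nguyen [7, 8] recently removed this factor. For pairwise losses, Lei, Ledent, and Kloft [9] obtained the rate $M^{-1/2}$ up to logarithms by stability. For a fixed function class, U-process bounds are available [10, 11]; in the multipartite case they depend on the smallest class. Lawrence et al. [12] adapt to an unknown norm within a constant factor in stochastic convex optimization, using a norm penalty to estimate that norm. Van Parys [13] studies optimal failure exponents for a stochastic subgradient method.

In view of this work, we do not claim the order $1/(\lambda M)$ for one fixed $\lambda$ as new. Our contribution has three parts.

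1. The bound holds on one event for all $\lambda\in(0,\infty)$, with no grid and no additional logarithm.
2. We determine the optimal order for arbitrary class sizes, weights, and confidence, with constants independent of $k$.
3. At high confidence we determine the exact minimax constant, both when the norm of the target is known and when it is unknown. Regularized ranking attains both.

Section 2 states the results, and Section 3 collects the concentration tools. Section 4 bounds the generalization error at all scales at once. Section 5 applies these bounds to the algorithms and proves their optimality.

## 2. Formal Setting and Main Results

Let the finite set $V$ be partitioned into classes $V_1,\dots,V_k$, with $k\ge2$, and let $\mathcal D_a$ be a probability measure on $V_a$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a kernel $K$ on $V$, with norm $\|\cdot\|$. The letter $C$ denotes absolute constants, which may change from line to line.

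*Definition 2.* Fix $\sigma,\kappa>0$. The triple $(V,K,l)$ is an *admissible problem* if $K(v,v)\le\kappa^2$ for all $v$, and the loss $l:\mathcal H_K\times V\times V\to[0,\infty)$ is convex in its first argument and $\sigma$-admissible, that is,

$$|l(f,v,v')-l(g,v,v')|\le\sigma\big(|f(v)-g(v)|+|f(v')-g(v')|\big). \tag{2}$$

We write $L=2\sigma\kappa$. Since $|f(v)|\le\kappa\|f\|$, the loss is $L$-Lipschitz in $f$.

*Example 3.* For every margin $\gamma>0$, the hinge loss $\sigma\big(\gamma-(f(v')-f(v))\big)_+$ is convex and $\sigma$-admissible.

Fix weights $w_{ab}=w_{ba}\ge0$ for $a\neq b$. Put $d_a=\sum_{b\ne a}w_{ab}$ and $W=\sum_{a<b}w_{ab}$, and assume that every $d_a$ is positive. The sample $\mathcal T$ consists of independent vertices $X_1,\dots,X_M$. Its part $\mathcal T_a$ contains $n_a\ge1$ draws from $\mathcal D_a$, and $n=\min_an_a$. The expected and empirical errors are

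$$er(f)=\sum_{a<b}w_{ab}\,\mathbf E_{v\sim\mathcal D_a,v'\sim\mathcal D_b}\,l(f,v,v'),\qquad
\widehat{er}(f)=\sum_{a<b}\frac{w_{ab}}{n_an_b}\sum_{X_i\in\mathcal T_a}\sum_{X_j\in\mathcal T_b}l(f,X_i,X_j). \tag{3}$$

The expected error of [1] has $w_{ab}=1$, and its empirical error has $w_{ab}=n_an_b/M^2$. An i.i.d. sample in which every class occurs has the above form once we condition on the classes of its points. Corollary 17 treats i.i.d. samples without conditioning.

We study the scheme of [1] and its norm-penalized variant:

$$f_{\mathcal T,\lambda}=\arg\min_{f\in\mathcal H_K}\{\widehat{er}(f)+\lambda\|f\|^2\},\qquad
\tilde f_{\mathcal T,\tau}\in\arg\min_{f\in\mathcal H_K}\{\widehat{er}(f)+\tau\|f\|\}. \tag{4}$$

Their errors are governed by two quantities that depend only on the weights and the class sizes.

*Definition 4.* For $t\ge1$, let

$$\rho(t)=\max\Big\{\sum_ad_a\theta_a:\ 0\le\theta_a\le1,\ \sum_an_a\theta_a^2\le t\Big\}. \tag{5}$$

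For $h:V\times V\to[-1,1]$ and independent $v_a\sim\mathcal D_a$, put $H=\sum_{a<b}w_{ab}h(v_a,v_b)$ and

$$m(h)=\mathbf EH,\qquad u_a^h(v)=\mathbf E[H\mid v_a=v]-\mathbf EH,\qquad s(h)^2=\sum_a\frac{\mathbf E\,u_a^h(v_a)^2}{n_a}. \tag{6}$$

Let $\Gamma$ be the supremum of $s(h)$ over all finite partitioned sets $V$, all $\mathcal D_1,\dots,\mathcal D_k$, and all such $h$ with $m(h)=0$.

By the Cauchy–Schwarz inequality, $\rho(1)=(\sum_ad_a^2/n_a)^{1/2}$ and $\rho(t)\le\sqrt t\,\rho(1)$. Lemma 14 shows that $\rho(1)/2\le\Gamma\le\rho(1)$, and that $\Gamma=w_{12}/\sqrt n$ when $k=2$.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. For $0<\delta<1$, put*

$$\tau_1=C_0L\,\rho\big(\ln(e/\delta)\big),\qquad
\omega=\Gamma\sqrt{2\ln(k^2/\delta)}+C_0W\Big(\frac1{\sqrt n}+\frac{\ln(k^2/\delta)}n\Big). \tag{7}$$

*Let $\tau_2=L\omega/(1-4\omega/W)$ if $\omega<W/4$, and $\tau_2=\infty$ otherwise. Let $\tau=\min\{\tau_1,\tau_2\}$. Then, for every admissible problem and all distributions $\mathcal D_a$, with probability at least $1-\delta$,*

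$$er(f_{\mathcal T,\lambda})\le\inf_{f\in\mathcal H_K}\big\{er(f)+\lambda\|f\|^2\big\}+\frac{\tau^2}{4\lambda}\qquad\text{for all }\lambda>0\text{ simultaneously}, \tag{8}$$

*and*

$$er(\tilde f_{\mathcal T,\tau})\le\inf_{f\in\mathcal H_K}\big\{er(f)+2\tau\|f\|\big\}. \tag{9}$$

*The same holds with any larger number in place of $\tau$.*

By the *high-confidence regime* we mean that $k$ and the weights are fixed, $\delta\to0$, and $\ln(1/\delta)/n\to0$. The ratios of the class sizes are unrestricted. Since $\min_ad_a/(2\sqrt n)\le\Gamma\le2W/\sqrt n$, in this regime

$$\tau\le(1+o(1))\,\tau_*,\qquad\text{where }\ \tau_*=L\Gamma\sqrt{2\ln(1/\delta)}. \tag{10}$$

For the converse, an *algorithm* is any possibly randomized map from samples to $\mathcal H_K$. It may depend on everything except the distributions. Write $\mathcal E_R(g)=er(g)-\min_{\|f\|\le R}er(f)$.

**Theorem 6.** *Let $\sigma,\kappa,R>0$.*

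*(i) For all weights, all class sizes, and $0<\delta\le1/8$, there is an admissible problem on which every algorithm $\hat f$ satisfies, for some distributions and with probability greater than $\delta$,*

$$\mathcal E_R(\hat f)\ge\tfrac1{140}LR\,\rho\big(\ln(e/\delta)\big). \tag{11}$$

*If all $w_{ab}=1$, the loss can be taken to be a hinge loss.*

*(ii) In the high-confidence regime, the first assertion of (i) holds with the lower bound $(1-o(1))\tau_*R$.*

*(iii) In the high-confidence regime, there are admissible problems with the following property. If an algorithm satisfies $er(\hat f)\le\inf_f\{er(f)+\beta\|f\|\}$ with probability at least $1-\delta$ for all distributions, then $\beta\ge(2-o(1))\tau_*$.*

Taking $\lambda=\tau/(2R)$ in (8) gives $\mathcal E_R(f_{\mathcal T,\lambda})\le\tau R$. Thus the minimax value of $\mathcal E_R$ at confidence $1-\delta\ge7/8$ always has order $LR\rho(\ln(e/\delta))$. In the high-confidence regime it equals $(1+o(1))\tau_*R$. By (9) and part (iii), adapting to all norms at once costs a factor $2+o(1)$.

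The remainder in (8) is optimal in the same two senses. Suppose that some algorithm achieves a remainder $\tau'^2/(4\lambda)$ for just one $\lambda$, on all admissible problems. Then it achieves $\mathcal E_R\le\tau'R$ for $R=\tau'/(2\lambda)$, and Theorem 6 bounds $\tau'$ from below. The best remainder at high confidence is therefore

$$(2+o(1))\,\frac{\sigma^2\kappa^2\Gamma^2\ln(1/\delta)}{\lambda},$$

whether it is required for one $\lambda$ or for all of them.

*Remark 7.* Our setting corrects two points in [1]. First, a bounded convex function on a vector space is constant, so the boundedness hypothesis there cannot be meant globally. We do not use it.

Second, the expected and empirical errors must have matching weights. Take three one-point classes with probabilities $0.45,0.45,0.1$ and a constant kernel. Let $l(f,v_1,v_2)=|f(v_1)|$ and $l(f,v_1,v_3)=l(f,v_2,v_3)=|f(v_3)-1|$. With probability tending to one, the empirical weights $n_an_b/M^2$ give the output $0$ for every $\lambda$. Its error with unit weights is $2$, whereas the minimum is $1$.

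## 3. Stability Analysis

The analysis in [1] uses the stability of the output for one value of $\lambda$. We use instead the stability of a single statistic that controls the outputs for all $\lambda$. In this section, $X_1,\dots,X_M$ are independent and take values in a finite set.

*Definition 8.* Let $c\in(0,\infty)^M$. A statistic $Z(X_1,\dots,X_M)$ is *$c$-stable* if replacing $X_i$ changes it by at most $2c_i$. Put

$$\rho_c(t)=\max\Big\{\sum_ic_i\theta_i:\ \theta\in[0,1]^M,\ \sum_i\theta_i^2\le t\Big\}.$$

We rely on two published inequalities.

**Theorem 9** (see [14]). *If $Z$ is $c$-stable and $t>0$, then $Z\le\mathbf EZ+(2t\sum_ic_i^2)^{1/2}$ with probability at least $1-e^{-t}$.*

**Theorem 10** (see [15, Theorem 1.1]). *Let $S=\sup_u\sum_iu_i(X_i)$, where $u$ ranges over a family of tuples of functions with $\mathbf Eu_i(X_i)=0$, $|u_i|\le U$, and $\sum_i\mathbf Eu_i(X_i)^2\le s^2$. Then, for $x>0$,*

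$$\mathbf P(S\ge\mathbf ES+x)\le\exp\Big(-\frac{x^2}{2(s^2+2U\mathbf ES)+3Ux}\Big).$$

Solving for $x$ and using $2\sqrt{Ut\,\mathbf ES}\le\mathbf ES+Ut$, we obtain, with probability at least $1-e^{-t}$,

$$S\le2\mathbf ES+s\sqrt{2t}+4Ut. \tag{12}$$

The next lemma separates large coordinates from small ones, as in Montgomery-Smith's estimate for Rademacher sums [16].

**Lemma 11.** *If $Z$ is $c$-stable and $t>0$, then $Z\le\mathbf EZ+4\rho_c(t)$ with probability at least $1-e^{-t}$.*

*Proof.* If $t\ge M$, then $\rho_c(t)=\sum_ic_i$ and the bound holds surely. Otherwise choose $\mu>0$ so that $\theta_i=\min\{1,c_i/\mu\}$ satisfies $\sum_i\theta_i^2=t$. Let $I=\{i:c_i\ge\mu\}$. Since $\sum_ic_i\theta_i\le\rho_c(t)$ and $\mu\theta_i\le c_i$,

$$\sum_{i\in I}c_i\le\rho_c(t),\qquad\sum_{i\notin I}c_i^2\le\mu\rho_c(t),\qquad\mu t\le\rho_c(t).$$

Let $Z'=\mathbf E[Z\mid X_i,\ i\notin I]$. The first inequality gives $Z\le Z'+2\rho_c(t)$. Theorem 9 and the other two give $Z'\le\mathbf EZ+\sqrt2\,\rho_c(t)$ with probability at least $1-e^{-t}$. $\square$

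## 4. Generalization Bounds at All Scales for k-Partite Ranking on an Ontology Graph

Fix an admissible problem. For $f\ne0$ define

$$q_f(v,v')=\frac{l(f,v,v')-l(0,v,v')}{L\|f\|}\in[-1,1], \tag{13}$$

and let $q_0=0$. The first lemma bounds the complexity of these functions over the whole space $\mathcal H_K$.

The closest earlier estimate is Boedihardjo's bound for the max-sliced Wasserstein distance [17], which covers one Lipschitz function of one linear form, common to all observations. As in that work, we split a Gaussian process into a linear part and a part indexed by functions. Here, however, each pair has its own function of two variables. The new point is that convexity makes these functions monotone in the scale.

**Lemma 12.** *Let $Y_e$ be finitely many independent random elements of $V\times V$, and let $b_e\ge0$. Then*

$$\mathbf E\sup_{f\in\mathcal H_K}\Big|\sum_eb_e\big(q_f(Y_e)-\mathbf Eq_f(Y_e)\big)\Big|\le C\Big(\sum_eb_e^2\Big)^{1/2}. \tag{14}$$

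*Proof.* Normalize so that $\sum_eb_e^2=1$. By Gaussian symmetrization [18] and $q_0=0$, the left side is at most $C\,\mathbf E\sup_f\sum_e\zeta_eb_eq_f(Y_e)$, where the $\zeta_e$ are independent standard normal variables. We bound this expectation for fixed $Y_e=(v_e,v_e')$.

Take an orthonormal basis of the span of $K(v_e,\cdot)$ and $K(v_e',\cdot)$. Add zero vectors if necessary to obtain two vectors $z_{e1},z_{e2}$. Put

$$P_ef=(\langle f,z_{e1}\rangle,\langle f,z_{e2}\rangle),\qquad
\phi_e(x)=\frac{l(x_1z_{e1}+x_2z_{e2},Y_e)-l(0,Y_e)}L\quad(x\in\mathbb R^2).$$

The function $\phi_e$ is convex and 1-Lipschitz, and $\phi_e(0)=0$. Hence $\psi_{e,r}(x)=\phi_e(rx)/r$ is convex and 1-Lipschitz in $x$, and nondecreasing in $r>0$. Orthogonal projection onto the span preserves the values at $v_e$ and $v'_e$. By (2), it follows that $q_{ru}(Y_e)=\psi_{e,r}(P_eu)$ whenever $\|u\|=1$. It therefore suffices to bound the expected supremum of

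$$F(r,u)=\sum_e\zeta_eb_e\psi_{e,r}(P_eu),\qquad r>0,\ \|u\|\le1.$$

Define

$$I_e(r)=\frac3{16\pi}\int_{|x|\le2}\psi_{e,r}(x)\,dx,\qquad I(r)=\sum_eb_e^2I_e(r).$$

These functions are nondecreasing. They take values in $[0,1]$, because $\psi_{e,r}(x)+\psi_{e,r}(-x)\ge0$ and $\psi_{e,r}(x)\le|x|$.

Let $r\ge r'$. The difference $\psi_{e,r}-\psi_{e,r'}$ is nonnegative, 2-Lipschitz, and zero at the origin. If it takes the value $\ell$ at a point $x_0$ with $|x_0|\le1$, then $\ell\le2$, and it dominates the cone $(\ell-2|x-x_0|)_+$. This cone is supported in $\{|x|\le2\}$ and has integral $\pi\ell^3/12$. Thus

$$\sup_{|x|\le1}|\psi_{e,r}(x)-\psi_{e,r'}(x)|\le4\big(I_e(r)-I_e(r')\big)^{1/3}. \tag{15}$$

The increments $I_e(r)-I_e(r')$ all have the same sign. Concavity of $x^{2/3}$ therefore gives, for any two indices,

$$\mathbf E|F(r,u)-F(r',u')|^2\le2\sum_eb_e^2|P_e(u-u')|^2+32\,|I(r)-I(r')|^{2/3}. \tag{16}$$

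Let $B$ be fractional Brownian motion with $\mathbf E|B(x)-B(y)|^2=|x-y|^{2/3}$. Let $\zeta_{ej}$ be independent standard normal variables, independent of $B$. The right side of (16) is the mean squared increment of

$$F'(r,u)=\sqrt2\,\Big\langle u,\sum_{e,j}b_e\zeta_{ej}z_{ej}\Big\rangle+\sqrt{32}\,B(I(r)).$$

By the Sudakov–Fernique inequality [18], a centered Gaussian process with larger mean squared increments has a larger expected supremum. Hence

$$\mathbf E\sup F\le\mathbf E\sup F'\le2+\sqrt{32}\,\mathbf E\max_{[0,1]}B.$$

The last expectation is a finite absolute constant, by Dudley's entropy bound [18]. $\square$

The pairs in an empirical ranking error are dependent. The classical remedy is to average over matchings [19]; see [20] for a version on general graphs in terms of the maximum degree. To retain every degree, we use a weighted random matching, chosen by the local-minimum rule familiar from [21].

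**Theorem 13.** *Let $X_1,\dots,X_M$ be independent vertices with arbitrary laws. Give each pair $e=\{i<j\}$ a weight $\alpha_e\ge0$, and suppose that $c_i=\sum_{e\ni i}\alpha_e>0$ for all $i$. Put $\widehat U(f)=\sum_e\alpha_el(f,X_i,X_j)$ and $G=\mathbf E\widehat U-\widehat U$. For $t\ge1$, with probability at least $1-e^{-t}$,*

$$|G(f)-G(0)|\le CL\rho_c(t)\|f\|\qquad\text{for all }f\in\mathcal H_K. \tag{17}$$

*Proof.* Write $Y_e=(X_i,X_j)$ and $Z=\sup_f|\sum_e\alpha_e(q_f(Y_e)-\mathbf Eq_f(Y_e))|$. We must show that $Z\le C\rho_c(t)$.

Independently of the sample, give each pair with $\alpha_e>0$ an independent exponential clock of rate $\alpha_e$. Let $\mathcal M$ be the set of pairs whose clock rings before those of all other pairs sharing an index with them. Then $\mathcal M$ is a matching. With $b_e=c_i+c_j-\alpha_e$,

$$\mathbf P(e\in\mathcal M)=\frac{\alpha_e}{b_e},\qquad\sum_{e\in\mathcal M}b_e^2\le2\sum_ic_i^2.$$

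Given $\mathcal M$, the pairs $Y_e$ with $e\in\mathcal M$ are independent. Jensen's inequality and Lemma 12 yield

$$\mathbf EZ\le\mathbf E\sup_f\Big|\sum_{e\in\mathcal M}b_e\big(q_f(Y_e)-\mathbf Eq_f(Y_e)\big)\Big|\le C\|c\|_2\le C\rho_c(t).$$

The last step uses the feasible point $\theta=c/\|c\|_2$. Since $|q_f|\le1$, the statistic $Z$ is $c$-stable, and Lemma 11 completes the proof. $\square$

The exact constant requires the variance rather than the bounded differences. We first record the basic properties of $\Gamma$.

**Lemma 14.** *In (6), one has $|u_a^h|\le2d_a$. Moreover, $\rho(1)/2\le\Gamma\le\rho(1)$, and $\Gamma=w_{12}/\sqrt n$ if $k=2$.*

*Proof.* The function $u_a^h$ is obtained by centering a function bounded by $d_a$. This gives $|u_a^h|\le2d_a$ and $\mathbf E(u_a^h)^2\le d_a^2$, so $\Gamma\le\rho(1)$.

For the lower bound, take the uniform law on $V_a=\{a\}\times\{-1,1\}$, and let $y(v)$ be the second coordinate. The function $h(v,v')=(y(v)+y(v'))/2$ has $m(h)=0$ and $u_a^h=d_ay/2$.

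If $k=2$, orthogonality gives $\mathbf E(u_1^h)^2+\mathbf E(u_2^h)^2\le\mathbf EH^2\le w_{12}^2$, so $\Gamma\le w_{12}/\sqrt n$. Equality is attained when $h$ is the sign $y$ of the vertex from a class with $n_a=n$. $\square$

From now on, $G=er-\widehat{er}$ and

$$N(f,g)=\max\{\|g\|,\|g-f\|\}.$$

Note that $\|f\|\le2N(f,g)$ and $N(f,g)\le\|f\|+\|g\|$.

**Theorem 15.** *If $C_0$ in (7) is large enough, then with probability at least $1-\delta$, for all $f,g\in\mathcal H_K$,*

$$|G(g)-G(f)|\le\omega\Big(LN(f,g)+\frac{|er(g)-er(f)|}W\Big). \tag{18}$$

*Proof.* Put $t=\ln(k^2/\delta)>1$. For $(f,g)\ne(0,0)$, let $\Delta=er(g)-er(f)$ and

$$h_{f,g}=\frac{l(g,\cdot,\cdot)-l(f,\cdot,\cdot)-\Delta/W}{LN(f,g)+|\Delta|/W}.$$

All suprema below run over the functions $h=\pm h_{f,g}$. Each of them satisfies $|h|\le1$ and $m(h)=0$, so $s(h)\le\Gamma$.

Let $\nu_a$ be the empirical measure of $\mathcal T_a$ minus $\mathcal D_a$. Expanding the products of the empirical measures shows that (18) follows from

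$$\sup_h\sum_{a<b}w_{ab}\big(\nu_a\otimes\mathcal D_b+\mathcal D_a\otimes\nu_b\big)h+\sum_{a<b}w_{ab}\sup_h(\nu_a\otimes\nu_b)h\le\omega. \tag{19}$$

Every $h$ has the form $Aq_g+A'q_f+\text{constant}$, with $|A|\le1$ and $|A'|\le2$. Apply Lemma 12 with one vertex of each pair held fixed, and then use the triangle inequality. For every fixed signed measure $\mu$ with $\sum_v|\mu(v)|\le2$, this gives

$$\mathbf E\sup_h|(\nu_a\otimes\mu)h|\le\frac C{\sqrt n},\qquad\mathbf E\sup_h|(\mu\otimes\nu_b)h|\le\frac C{\sqrt n}. \tag{20}$$

The first supremum in (19) equals $\sup_h\sum_a\sum_{X_i\in\mathcal T_a}u_a^h(X_i)/n_a$. The summands are independent, centered, and bounded by $2W/n$. Their total variance is $s(h)^2\le\Gamma^2$. By (20), the supremum has mean at most $CW/\sqrt n$. By (12), outside an event of probability at most $e^{-t}$, it is at most

$$\Gamma\sqrt{2t}+CW\big(n^{-1/2}+t/n\big). \tag{21}$$

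Now fix $a<b$. Put $S(v)=\sup_h|\nu_bh(v,\cdot)|$, and let $\bar S$ be the norm of $S$ in $L^2(\mathcal D_a)$. Replacing a point of $\mathcal T_b$ changes each of $S(v)$ and $\bar S$ by at most $2/n_b$. The Efron–Stein inequality gives $\operatorname{Var}S(v)\le2/n_b$. Together with (20), this yields $\mathbf E\bar S^2\le C/n$. By Theorem 9, $\bar S\le C\sqrt{t/n}$ outside an event of probability at most $e^{-t}$.

Condition on a sample $\mathcal T_b$ with this property. Then $(\nu_a\otimes\nu_b)h$ is a sum of $n_a$ independent centered terms, each bounded by $4/n$. Their total variance is at most $\bar S^2/n\le Ct/n^2$. By (20) with $\mu=\nu_b$, the supremum has conditional mean at most $C/\sqrt n$. Hence (12) gives, outside a further event of probability at most $e^{-t}$,

$$\sup_h(\nu_a\otimes\nu_b)h\le C\big(n^{-1/2}+t/n\big). \tag{22}$$

Inequalities (21) and (22) prove (19). The total failure probability is at most $(1+k(k-1))e^{-t}\le\delta$. $\square$

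## 5. Regularized Ranking Algorithms

Section 5.1 proves Theorem 5, and Section 5.2 returns to the sampling model of [1]. Section 5.3 proves the lower bounds. Section 5.4 shows that convexity cannot be dropped.

### 5.1. Regularization in Reproducing Kernel Hilbert Spaces

The following lemma is deterministic. It uses no property of the two errors other than the convexity of $\widehat{er}$.

**Lemma 16.** *Let $\tau>0$ and $0\le\eta<1/4$. Suppose that for all $f,g\in\mathcal H_K$,*

$$G(g)-G(f)\le(1-4\eta)\tau N(f,g)+\eta\,|er(g)-er(f)|. \tag{23}$$

*Then (8) and (9) hold.*

*Proof.* Fix $f$, and let $g$ be one of the outputs in (4). Write $N=N(f,g)$ and $\Delta=er(g)-er(f)$. We may assume that $\Delta>0$.

If $g=f_{\mathcal T,\lambda}$, strong convexity of the objective gives

$$\widehat{er}(g)+\lambda\|g\|^2+\lambda\|g-f\|^2\le\widehat{er}(f)+\lambda\|f\|^2.$$

Combining this with (23), and then using $\|f\|^2\le4N^2$, we get

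$$\begin{aligned}
(1-\eta)\Delta&\le\lambda\|f\|^2-\lambda N^2+(1-4\eta)\tau N\\
&\le(1-\eta)\lambda\|f\|^2+(1-4\eta)(\tau N-\lambda N^2)\\
&\le(1-\eta)\Big(\lambda\|f\|^2+\frac{\tau^2}{4\lambda}\Big).
\end{aligned}$$

This proves (8). If $g=\tilde f_{\mathcal T,\tau}$, minimality and (23) give

$$(1-\eta)\Delta\le\tau(\|f\|-\|g\|)+(1-4\eta)\tau(\|f\|+\|g\|)\le2(1-\eta)\tau\|f\|,$$

which proves (9). $\square$

*Proof of Theorem 5.* The numbers $\tau_1$ and $\tau_2$ are deterministic, so the cases $\tau\ge\tau_1$ and $\tau\ge\tau_2$ can be treated separately.

Suppose that $\tau\ge\tau_1$. List the sample in increasing order of class. Apply Theorem 13 with $t=\ln(e/\delta)$, with weight $w_{ab}/(n_an_b)$ on pairs from classes $a<b$, and with weight zero within classes. A point of class $a$ has $c_i=d_a/n_a$. Averaging $\theta_i$ within each class shows that $\rho_c=\rho$. With probability at least $1-\delta$, for all $f,g$,

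$$G(g)-G(f)\le CL\rho(t)(\|f\|+\|g\|)\le3CL\rho(t)N(f,g).$$

If $C_0\ge3C$, this implies (23) with $\eta=0$.

Suppose that $\tau\ge\tau_2$. Then Theorem 15 gives (23) with $\eta=\omega/W$. In both cases Lemma 16 applies. $\square$

### 5.2. Consistency

We now take the algorithm and the sampling model exactly as in [1].

**Corollary 17.** *Let $M\ge2$ vertices be drawn independently from a law $\mathcal D$ with class probabilities $p_a>0$ and conditional laws $\mathcal D_a$. Let $f_{\mathcal T,\lambda}$ minimize*

$$\frac1{M^2}\sum_{a<b}\sum_{X_i\in\mathcal T_a}\sum_{X_j\in\mathcal T_b}l(f,X_i,X_j)+\lambda\|f\|^2.$$

*Let $er$ be the expectation of the first term, which has weights $w_{ab}=(1-1/M)p_ap_b$. For every admissible problem, with probability at least $1-\delta$, simultaneously for all $\lambda>0$,*

$$er(f_{\mathcal T,\lambda})\le\inf_{f\in\mathcal H_K}\{er(f)+\lambda\|f\|^2\}+\frac{C\sigma^2\kappa^2\ln(e/\delta)}{\lambda M}. \tag{24}$$

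*Proof.* Replace $l$ by the loss that first orders its two vertices by class and is zero within a class. This loss is again convex and $\sigma$-admissible. Apply Theorem 13 with all $\alpha_e=M^{-2}$ and $t=\ln(e/\delta)$. Then $c_i\le1/M$, so $\rho_c(t)\le\sqrt{t/M}$. Lemma 16 with $\eta=0$ and $\tau=CL\sqrt{t/M}$ gives (24). $\square$

Thus the last term of (24) replaces (1). Moreover, every data-dependent choice $\hat\lambda$ with $\hat\lambda\to0$ and $\hat\lambda M\to\infty$ in probability is consistent for the error with weights $p_ap_b$.

### 5.3. Optimality

The lower bounds use the classical two-point and change-of-measure methods [22]. Given $h:V\times V\to[-1,1]$, consider the admissible problem

$$K\equiv\kappa^2,\qquad l(f,v,v')=\sigma\big(2\kappa R-h(v,v')(f(v)+f(v'))\big)_+. \tag{25}$$

The space $\mathcal H_K$ consists of the constant functions $f_z\equiv\kappa z$, and $\|f_z\|=|z|$. With $m=m(h)$,

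$$er(f_z)\ge er(0)-Lmz,\qquad\text{with equality if }|z|\le R. \tag{26}$$

In particular, $mz\le0$ implies $\mathcal E_R(f_z)\ge L|m|R$.

*Proof of Theorem 6(i).* Let $t=\ln(e/\delta)$, and let $\theta$ attain the maximum in (5). Take $V_a=\{a\}\times\{-1,1\}$ with second coordinate $y$. Consider two hypotheses, $+$ and $-$, under which $y$ has mean $\pm\mu_a$ on $V_a$, where $|\mu_a|\le\theta_a/4$. The Kullback–Leibler divergence between the two laws of the sample is

$$\sum_an_a\mu_a\ln\frac{1+\mu_a}{1-\mu_a}\le\frac83\sum_an_a\mu_a^2\le\frac t6.$$

By the Bretagnolle–Huber inequality [22, Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-t/6}$. One of them is therefore at least $\frac14(\delta/e)^{1/6}$, which exceeds $\delta$ when $\delta\le1/8$.

For general weights, take $\mu_a=\theta_a/4$ and $h=(y(v)+y(v'))/2$ in (25). Then $m=\pm\rho(t)/8$. Use the sign of the output $\hat z$ as a test. Under one of the hypotheses, $m\hat z\le0$ with probability greater than $\delta$. On that event, $\mathcal E_R\ge LR\rho(t)/8$.

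Now let all $w_{ab}=1$, so that $d_a=k-1$. For $j\in\{0,\lfloor k/2\rfloor\}$, split the classes into the blocks $\{a\le j\}$ and $\{a>j\}$. Let $e_a$ be the number of classes below $a$ in its block minus the number above it. The two choices of $j$ give values of $e_a$ that differ by at least $(k-1)/2$. For one of these choices, which we fix,

$$\sum_a|e_a|\theta_a\ge\rho(t)/4.$$

Let $\chi=-1$ on the lower block and $\chi=1$ on the upper block. Put

$$K(v,v')=\frac{\kappa^2}2\big(y(v)y(v')+\chi(v)\chi(v')\big),\qquad A=\frac{\kappa R}{3\sqrt2},\qquad\mu_a=\operatorname{sgn}(e_a)\frac{\theta_a}4.$$

Use the hinge loss of Example 3 with $\gamma=2A$. The elements of $\mathcal H_K$ are the functions $f=zy+z'\chi$, and $\|f\|^2=2(z^2+z'^2)/\kappa^2$.

Let $J$ be the number of pairs $a<b$ lying in a common block. Discard all other pairs and use $x_+\ge x$. Under hypothesis $\pm$, this gives

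$$er(f)\ge\sigma\Big(J\gamma\mp\frac z4\sum_a|e_a|\theta_a\Big).$$

Equality holds for $f=A(\pm y+2\chi)$, whose norm is $\sqrt5R/3\le R$. Indeed, for this function $|f(v')-f(v)|\le\gamma$ within a block, and $f(v')-f(v)\ge\gamma$ across the blocks. An output with $\pm z\le0$ therefore has

$$\mathcal E_R\ge\frac{\sigma A\rho(t)}{16}\ge\frac{LR\rho(t)}{140}.$$

The same testing bound completes the proof. $\square$

*Proof of Theorem 6(ii) and (iii).* Fix $0<\varepsilon<1/2$ and put $t=\ln(1/\delta)$. Choose $V$, laws $P_a$, and $h$ with $m(h)=0$ and $s=s(h)\ge(1-\varepsilon)\Gamma$. We use the problem (25).

Let $\xi_a=u_a^h/(n_as)$. Lemma 14 gives $s\ge d_a/(4\sqrt{n_a})$. With expectations taken under the laws $P_a$, we thus have

$$\mathbf E\xi_a=0,\qquad\sum_an_a\mathbf E\xi_a^2=1,\qquad\sum_a\mathbf E[u_a^h\xi_a]=s,\qquad|\xi_a|\le\frac8{\sqrt n}.$$

For $|x|\le2\sqrt{2t}$, we have $|x\xi_a|=o(1)$ uniformly. Hence $\mathcal D_a^x=(1+x\xi_a)P_a$ are eventually probability measures. Under them, the mean of $H$ is

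$$m_x=xs+x^2\sum_{a<b}w_{ab}\mathbf E\big[h(v_a,v_b)\xi_a(v_a)\xi_b(v_b)\big]=xs+o(s\sqrt t), \tag{27}$$

because the second term has absolute value at most $x^2W/n$.

Let $x_0<x_1$ lie in this range, with $x_1-x_0=2(1-\varepsilon)\sqrt{2t}$. We claim that eventually every algorithm, with output $f_{\hat z}$, satisfies

$$\mathbf P_{x_0}(\hat z>0)>\delta\qquad\text{or}\qquad\mathbf P_{x_1}(\hat z\le0)>\delta. \tag{28}$$

Let $\mathbf Q$ be the law at the midpoint $\bar x$, including any randomness of the algorithm. Put $\Lambda_j=\ln(d\mathbf Q/d\mathbf P_{x_j})$. A point of class $a$ contributes $-\ln(1+r)$ to $\Lambda_j$, where

$$r=\frac{(x_j-\bar x)\xi_a}{1+\bar x\xi_a}.$$

Under $\mathbf Q$, this variable has mean zero and second moment $(1+o(1))(x_j-\bar x)^2\mathbf E\xi_a^2$. It is also uniformly $o(1)$, so $-\ln(1+r)=-r+(\frac12+o(1))r^2$. By independence,

$$\mathbf E_{\mathbf Q}\Lambda_j=(1+o(1))(1-\varepsilon)^2t,\qquad\operatorname{Var}_{\mathbf Q}\Lambda_j=O(t).$$

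Chebyshev's inequality gives $\mathbf Q(\Lambda_j\le(1-\varepsilon)t)\ge3/4$ eventually. One of the two events in (28) has $\mathbf Q$-probability at least $1/2$. Its probability under the corresponding $\mathbf P_{x_j}$ is then at least $\frac14e^{-(1-\varepsilon)t}$, which eventually exceeds $\delta$. This proves (28).

For (ii), take $x_1=-x_0=(1-\varepsilon)\sqrt{2t}$. By (26)–(28), under one of the two laws and with probability greater than $\delta$,

$$\mathcal E_R(f_{\hat z})\ge\big((1-\varepsilon)^2-o(1)\big)\tau_*R.$$

For (iii), take $x_0=-\varepsilon\sqrt{2t}$ and $x_1=(2-3\varepsilon)\sqrt{2t}$. Eventually $m_{x_0}<0<m_{x_1}$. Under $x_0$, an output with $\hat z>0$ has error greater than $er(0)$, which violates the assumed guarantee at $f=0$. Hence $\mathbf P_{x_0}(\hat z>0)\le\delta$, and (28) gives $\mathbf P_{x_1}(\hat z\le0)>\delta$.

On this last event, (26) gives $er(f_{\hat z})\ge er(f_R)+Lm_{x_1}R$. The guarantee at $f=f_R$ therefore forces

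$$\beta\ge Lm_{x_1}\ge\big((1-\varepsilon)(2-3\varepsilon)-o(1)\big)\tau_*.$$

Letting $\varepsilon$ tend to zero sufficiently slowly proves both statements. $\square$

### 5.4. The Role of Convexity

Without convexity, no remainder that vanishes with the sample size can hold along the whole path.

**Proposition 18.** *For all weights, all class sizes, and $0<\delta<1$, there are $V$, a kernel with $K(v,v)\le\kappa^2$, distributions $\mathcal D_a$, and a bounded $\sigma$-admissible loss with the following property. With probability at least $1-\delta$, there is a $\lambda>0$ for which every minimizer $f_{\mathcal T,\lambda}$ satisfies*

$$er(f_{\mathcal T,\lambda})\ge er(0)+\frac{L^2W^2}{32\lambda}.$$

*Proof.* Take $K\equiv\kappa^2$ and $V_a=\{a\}\times\{-1,1\}^J$. Under $\mathcal D_a$, let the signs $y_1,\dots,y_J$ be independent with mean $-1/2$. The functions $T_j(z)=(3^j/2-|z-3^j|)_+$ are 1-Lipschitz and are positive on disjoint intervals. Hence

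$$l(f,v,v')=L\Big(3^J-\sum_{j=1}^Jy_j(v)\,T_j\Big(\frac{f(v)+f(v')}{2\kappa}\Big)\Big)$$

is nonnegative, bounded, and $\sigma$-admissible.

With probability $1-(1-4^{-M})^J$, some $y_j$ equals $1$ on the whole sample. This probability is at least $1-\delta$ for large $J$. For such a $j$, set $\lambda=LW/(4\cdot3^j)$. The regularized objective at $z=3^j$ is then smaller than at $z=0$ by $LW3^j/4$. Every minimizer $\hat z$ must therefore satisfy $\sum_iT_i(\hat z)\ge3^j/4$. It follows that

$$er(f_{\hat z})-er(0)=\frac{LW}2\sum_iT_i(\hat z)\ge\frac{LW3^j}8=\frac{L^2W^2}{32\lambda}.\qquad\square$$

## 6. Conclusion

For convex admissible losses, one event controls kernel-based k-partite ranking for every regularization parameter, so the parameter may be chosen from the training sample itself. The class sizes, weights, and confidence enter through the function $\rho$, and this dependence is optimal up to an absolute constant. At high confidence, the exact minimax excess error over a ball of radius $R$ is $(1+o(1))\,2\sigma\kappa R\Gamma\sqrt{2\ln(1/\delta)}$. It doubles when the bound is required for all radii at once.

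These are worst-case statements over all admissible problems. For the hinge loss, we proved optimality of the order with unit weights and a suitable margin. Its exact constant is not determined here.

## References

[1] W. Gao and T. Xu, "Stability analysis of learning algorithms for ontology similarity computation," *Abstract and Applied Analysis*, vol. 2013, Article ID 174802, 2013.

[2] S. Rajaram and S. Agarwal, "Generalization bounds for k-partite ranking," in *Proceedings of the NIPS Workshop on Learning to Rank*, pp. 28–33, 2005.

[3] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[4] S. Agarwal and P. Niyogi, "Generalization bounds for ranking algorithms via algorithmic stability," *Journal of Machine Learning Research*, vol. 10, pp. 441–474, 2009.

[5] K. Sridharan, S. Shalev-Shwartz, and N. Srebro, "Fast rates for regularized objectives," in *Advances in Neural Information Processing Systems*, vol. 21, 2008.

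[6] Y. Klochkov and N. Zhivotovskiy, "Stability and deviation optimal risk bounds with convergence rate O(1/n)," in *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[7] T. Nguyen-Cung and B. T. Nguyen, "Logarithmic-free moment and generalization bounds for uniformly stable algorithms," arXiv:2608.09870, 2026.

[8] T. Nguyen-Cung and B. T. Nguyen, "Algorithmic stability I: concentration in Hilbert space," arXiv:2611.39677, 2026.

[9] Y. Lei, A. Ledent, and M. Kloft, "Sharper generalization bounds for pairwise learning," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[10] S. Clémençon, G. Lugosi, and N. Vayatis, "Ranking and empirical minimization of U-statistics," *The Annals of Statistics*, vol. 36, no. 2, pp. 844–874, 2008.

[11] S. Clémençon, A. Bellet, and I. Colin, "Scaling-up empirical risk minimization: optimization of incomplete U-statistics," arXiv:1501.02629, 2015.

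[12] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, and O. Hinder, "The sample complexity of parameter-free stochastic convex optimization," arXiv:2506.11336, 2025.

[13] B. P. G. van Parys, "A stochastic subgradient method with optimal failure exponent," arXiv:2609.37425, 2026.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

[15] T. Klein and E. Rio, "Concentration around the mean for maxima of empirical processes," *The Annals of Probability*, vol. 33, no. 3, pp. 1060–1077, 2005.

[16] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proceedings of the American Mathematical Society*, vol. 109, no. 2, pp. 517–522, 1990.

[17] M. T. Boedihardjo, "Sharp bounds for max-sliced Wasserstein distances," arXiv:2403.00666, 2024.

[18] R. Vershynin, *High-Dimensional Probability*, Chapters 6–8, Cambridge University Press, 2018.

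[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[20] Z. T. Ke, "Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs," arXiv:2607.17048, 2026.

[21] M. Luby, "A simple parallel algorithm for the maximal independent set problem," *SIAM Journal on Computing*, vol. 15, no. 4, pp. 1036–1053, 1986.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
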